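# THE LIMITS OF LIBRARY COMPLETENESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Model libraries are filled with checkpoints trained to convergence on tasks that resemble future targets. We ask whether such a library, once it is large, approaches the transfer completeness of the best designed atoms. It need not, and we determine exactly what can be achieved. Sources and target are drawn from an arbitrary population in which each task has its own curvature, with condition number at most $K$. Compared with any $k$ designed atoms, converged checkpoints lose a sharp Kantorovich factor in the *sine* of the transfer angle. Their completeness can be zero when a single atom would give $\{(K-1)/(K+1)\}^2$. First gradients lose the same factor in the *cosine*. Storing both loses it only in the *tangent*. When the library is grown in $D$ generations, with each new source contributing one residual gradient, the factor tends to one at the Chebyshev rate. No protocol with a dimension-free budget of gradient and Newton queries improves on this tangent law at any angle. The minimax loss of completeness at depth $D$ is exactly $\{(\sqrt K-1)/(\sqrt K+1)\}^{2D}$. We also give libraries of polynomial size for smooth convex risks.

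## 1 INTRODUCTION

A model hub grows without a designer. Contributors fine-tune a common base on their own tasks and upload the results, and later users combine the uploads to fit new tasks. Anonymous (2026) measures the value of such a library by its *transfer completeness*, the fraction of the target descent field spanned by the source updates. The inner product in this definition is supplied by the target. That work treats the library as given. We ask what happens when it is sampled: if sources and target come from the same population, does a large library become as complete as a few atoms designed for that population? If not, what should contributors upload?

When all tasks share one inner product, the first question has a positive answer. Sampled columns capture as much energy as the best low-rank subspace, up to a vanishing error (Frieze et al., 2004; Rudi et al., 2013). Lifelong learning and shared-subspace estimation start from low-dimensional structure in the task optima (Balcan et al., 2015; Duchi et al., 2022; Zhang et al., 2023; Cai et al., 2026). Target-conditioned geometry allows something different. A direction can serve every task, in that task's own metric, and still be orthogonal to all of their optima in parameter space.

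Other work handles heterogeneous metrics with greater access to the tasks. Representation learning and weighted low-rank approximation read the source data (Maurer et al., 2016; Bhaskara et al., 2021). The closest algorithm is the gradient subspace pursuit of Wang et al. (2016), in which a fixed set of tasks repeatedly sends residual gradients to a server that extracts a singular vector. They prove an $O(1/D)$ error after $D$ rounds on the participating tasks, and $O(1/D^2)$ for an accelerated proximal method. Lower bounds for distributed optimization determine the order of the number of rounds needed to find one common minimizer (Arjevani and Shamir, 2015; Woodworth et al., 2018). Empirically, undertrained experts often merge better (Horoi et al., 2026), and alternating tuning with merging helps (Zhou et al., 2024). To our knowledge, no earlier result determines what a sampled library can guarantee to an unseen target that refits the coefficients in its own metric.

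We make three contributions. First, we prove sharp sine, cosine and tangent laws for three ways of filling a library. They hold target by target and assume no relation among the task optima. Second, we prove that the tangent law is optimal, including its constant, among all protocols of a given depth and bounded budget. Third, we show that libraries of polynomial size attain the optimal order of depth, and we extend the construction to convex risks.

## 2 LIBRARIES UNDER TASK-CONDITIONED GEOMETRY

We use the local model of Anonymous (2026). Let $J(x)$ be the Jacobian of the centered logits at the base checkpoint. A task $t$ has an input law, an output curvature $W_t(x)$ and a descent field $r_t$. An update $u\in\mathbb R^p$ induces the field $Ju$, and
$$\langle u,v\rangle_t=u^\top\Sigma_tv,\qquad \Sigma_t=\mathbb E_t\{J(X)^\top W_t(X)J(X)\},$$
is the task's inner product between $Ju$ and $Jv$. The quadratic risk is $\frac12\|u-\Delta_t\|_t^2$ plus a constant. We call its minimizer $\Delta_t\ne0$ the *converged update*.

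For a subspace $V\subseteq\mathbb R^p$, completeness and the principal transfer angle are defined by
$$\chi_t(V)=\cos^2\Theta_t(V)=\frac{\|\operatorname{Proj}_{JV}r_t\|^2}{\|r_t\|^2}=c_t\,\frac{\|x_t(V)\|_t^2}{\|\Delta_t\|_t^2}.\tag{2.1}$$
Here $x_t(V)$ is the $\langle\cdot,\cdot\rangle_t$-projection of $\Delta_t$ onto $V$, and $c_t=\chi_t(\mathbb R^p)\le1$. If $V$ is spanned by $M$ atoms, then (2.1) is the index $\chi_M$ of Anonymous (2026). It dominates every sparse index $\chi_q$, so our impossibility results apply to all $q$.

**Assumption 1.** *Sources and target are independent draws from a population $\mathcal P$. In one fixed inner product on $\mathbb R^p$, every $\Sigma_t$ has condition number at most $K$, where $K>1$.*

We write the fixed inner product as $u^\top v$, denote its norm by $|\cdot|$, and take gradients with respect to it. It need not be the raw parameter inner product. Suppose, for example, that the tasks share $W(x)$ and that their input densities relative to a reference law lie in $[c,cK]$. Then Assumption 1 holds for the reference Fisher metric, after removing its null space. In that case $K$ measures covariate shift alone, and the gradients are natural gradients.

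**Remark 2.1.** *Converged checkpoints can miss everything. Consider squared loss, a zero base predictor, and linear models with an intercept on $X\in\{\pm1\}^N$. Task $t$ has $Y=X_t$. Its input bits are independent and unbiased, except that $\mathbb E_tX_t=a>0$. Thus $K=(1+a)/(1-a)$. The converged field of source $s$ is $X_s$, which is orthogonal to $r_t=X_t$ whenever $s\neq t$. A library containing all the other tasks therefore has completeness $0$, although the constant field has completeness $a^2$ for every task. The first gradient of source $s$ has field $a+X_s$. Averaging $n$ of these gives completeness $a^4/(a^2+1/n)$, which tends to $a^2$.*

## 3 GROWING A LIBRARY

Sources arrive in $D$ generations of sizes $n_1,\dots,n_D$, and each source contributes once. Let $V_j$ be the span of the atoms stored by the first $j$ generations, with $V_0=\{0\}$. The *residual gradient* of task $s$ at depth $j$ is
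$$g_j(s)=\Sigma_s\{\Delta_s-x_s(V_j)\}.\tag{3.1}$$
This is the first descent direction of a full-parameter innovation adapter placed on top of the source projection. In particular, $g_0(s)$ is the first step of ordinary fine-tuning.

**Algorithm 1** Growth by residual gradients

**Require:** generation sizes $n_1,\dots,n_D$.

1. For $j=0,\dots,D-1$, draw $n_{j+1}$ new sources and perform steps 2 and 3.
2. Each new source $s$ projects its task onto $V_j$ and stores $g_j(s)$.
3. If $j=0$, each source may also store $\Delta_s$.
4. **Return** the span $V_D$ of all stored atoms.

The output is the *gradient library* if step 3 is omitted and the *combined library* if it is included. Neither requires a step size, an aggregation step or knowledge of $K$. The *converged library* is the span of the updates $\Delta_s$ alone. Generations do not affect it, because an innovation trained to convergence equals $\Delta_s-x_s(V_j)$ and enlarges the span exactly as $\Delta_s$ does. We therefore take $D=1$ for that library.

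We compare Algorithm 1 with the following class. A *protocol of depth $D$ and budget $m$* uses at most $m$ new sources in each of $D$ generations. Source $s$ receives $\Delta_s$ and the entire transcript of the earlier generations. It then makes at most $m$ adaptive queries for $\Sigma_sz$ or $\Sigma_s^{-1}z$, without seeing the other sources of its own generation. Its update, queries and answers all enter the transcript. Finally, a curator reads the transcript and outputs at most $m$ atoms. Every choice may be an arbitrary measurable function of the available information and of shared randomness.

A gradient at any point costs one query. The class thus contains coordinate-wise optimizers, low-rank adapters, Newton steps, layerwise atomization, nonlinear merging rules and central singular value decompositions. It also contains Algorithm 1, with a budget independent of $p$.

## 4 THEORETICAL PROPERTIES

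All proofs are in Appendix A. Define
$$\omega=\operatorname{artanh}(K^{-1/2}),\qquad \kappa_D=\coth(2D\omega),\qquad \ell_n=\frac{2\log(n+2)}n .$$
Then $\kappa_1=(K+1)/(2\sqrt K)$ is the Kantorovich constant, and $\kappa_D$ decreases to one. Write $\Theta$ for the transfer angle of a library and $\Theta^\star$ for that of a designed subspace with completeness $x=\cos^2\Theta^\star$. The three laws are as follows.

| Library | Law for the angle | Equivalent lower bound on completeness |
|---|---|---|
| Converged | $\sin\Theta\le\kappa_1\sin\Theta^\star$ | $h_{\sin}(x)=[1-\kappa_1^2(1-x)]_+$ |
| Gradient | $\cos\Theta\ge\kappa_D^{-1}\cos\Theta^\star$ | $h_{\cos}(x)=x/\kappa_D^2$ |
| Combined | $\tan\Theta\le\kappa_D\tan\Theta^\star$ | $h_{\tan}(x)=x/\{x+\kappa_D^2(1-x)\}$ |

**Theorem 4.1.** *Let Assumption 1 hold. Let $U$ be a subspace of dimension at most $k$, which may depend on $\mathcal P$ and the sources but not on the target $t$. Each of the three libraries satisfies, with its corresponding function $h$,*
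$$\mathbb E\big[h\{\chi_t(U)\}-\chi_t(V_D)\big]_+\le\frac{12K^2}{K-1}\sqrt\rho,\qquad \rho=\sum_{j=1}^D\ell_{n_j}\Big(k+\sum_{i>j}n_i\Big).$$

The positive part is inside the expectation, so gains on some targets cannot conceal losses on others. The error does not depend on $p$. For one generation, $\rho=k\ell_{n_1}$. For any fixed $D$, the sizes $n_j=kb^{D+1-j}$ with $b\geq2$ give $\rho\le4D\log(n_1+2)/b$, which vanishes as $b\to\infty$.

The first two laws cannot be improved for their libraries.

**Proposition 4.2.** *Fix $K$, the generation sizes, $x\in(0,1)$ and $\varepsilon>0$. There is a population satisfying Assumption 1 in which one atom has completeness $x$ for every task, while the converged library has completeness at most $h_{\sin}(x)$ with probability at least $1-\varepsilon$. The same statement holds for the gradient library with $h_{\cos}$.*

The third law cannot be improved by any protocol.

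**Theorem 4.3.** *Fix $K$, $D$, $m$, $x\in(0,1)$ and $\varepsilon>0$, and let $p$ be sufficiently large. For every protocol of depth $D$ and budget $m$, there is a population satisfying Assumption 1 in which one atom has completeness $x$ for every task, while the span $V$ of the protocol's output satisfies*
$$\mathbb E\,\chi_t(V)\le h_{\tan}(x)+\varepsilon .$$

At depth one, the first step and the endpoint of each training run are therefore enough. Intermediate checkpoints, finer atomizations and merging heuristics add nothing to the worst-case guarantee. Maximizing $x-h_{\tan}(x)$ gives the minimax value.

**Corollary 4.4.** *Let*
$$\Xi=\left(\frac{\sqrt K-1}{\sqrt K+1}\right)^{2D}.$$
*With generation sizes depending only on $(K,D,k,\varepsilon)$, the combined library satisfies $\mathbb E\{\chi_t(U)-\chi_t(V_D)\}\le\Xi+\varepsilon$ for all $p$, $\mathcal P$ and $U$ as in Theorem 4.1. For each budget and all sufficiently large $p$, every protocol of depth $D$ loses at least $\Xi-\varepsilon$ on some population, already for $k=1$.*

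Our proof of the exact constants uses libraries whose size is exponential in $D$. Equal generations give the same order of depth, and they do not require a quadratic risk. Suppose each task has a convex risk $\mathcal T_t$ on $\mathbb R^p$ with $L$-Lipschitz gradient. Assume that it attains its minimum on every subspace and that $\mathcal T_t(0)-\min\mathcal T_t\le1$. In Algorithm 1, let $x_s(V_j)$ be the least-norm minimizer of $\mathcal T_s$ on $V_j$, and let $g_j(s)=-\nabla\mathcal T_s\{x_s(V_j)\}$.

**Theorem 4.5.** *Let the tasks be i.i.d., let $n_1=\dots=n_D=n$, and let $U$ be as in Theorem 4.1. For every $R>0$, the gradient library satisfies*
$$\mathbb E\Big[\min_{V_D}\mathcal T_t-\min_{w\in U,\,|w|\le R}\mathcal T_t(w)\Big]_+\le\frac{2LR^2}{(D+1)^2}+R\sqrt{2Lk\ell_n}.$$
*If the risks are also $(L/K)$-strongly convex, then*
$$\mathbb E\Big[\min_{V_D}\mathcal T_t-\min_U\mathcal T_t\Big]_+\le\frac32\Big(1-\frac1{\sqrt{2K}}\Big)^D+2Kk\ell_n .$$
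*Under Assumption 1, the latter bound holds for $\mathbb E[\chi_t(U)-\chi_t(V_D)]_+$.*

Thus $O\{\sqrt K\log(1/\varepsilon)\}$ generations of $\tilde O(Kk/\varepsilon)$ sources come within $\varepsilon$ of any $k$ designed atoms. By Corollary 4.4, this order of depth is necessary for $K\ge2$ and small $\varepsilon$. The first bound requires no lower bound on curvature. It gives the accelerated rate on an unseen task, without momentum and without contacting any source twice.

## 5 NUMERICAL ILLUSTRATION

Table 1 evaluates the formulas of Section 4. We report no experiments.

**Table 1: Worst-case completeness of a large library for $K=9$.**

| Library | Designed $x=0.6$ | Designed $x=0.9$ | Largest loss over $x$ |
|---|---|---|---|
| Converged, any depth | 0 | .722 | .640 |
| Gradient, $D=1$ | .216 | .324 | .640 |
| Combined, $D=1$ | .351 | .764 | .250 |
| Combined, $D=2$ | .539 | .875 | .063 |
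| Combined, $D=3$ | .585 | .894 | .016 |

Converged updates give the better guarantee when shared atoms explain nearly all of the adaptation. Gradients give the better guarantee when a substantial part is task specific. The combined library improves on both.

## 6 CONCLUDING REMARKS

When each task supplies its own geometry, adding sources cannot replace adding generations, and generations help only if contributors store more than their converged models. Our analysis uses population risks in a quadratic or convex model, so it covers neither finite source samples nor feature learning. The lower bound is over the whole class in Assumption 1, with the budget fixed as $p$ grows. We do not know whether libraries of polynomial size can attain the exact constant $\kappa_D$.

# APPENDIX

## A THEORETICAL DETAILS AND PROOFS

Unless a task is named, orthogonality refers to the fixed inner product. We write $P_Z$ for the orthogonal projector onto $Z$ and set $\Pi_j=P_{V_j}$. For nonnegative numbers we use
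$$a\le b+e\quad\Longrightarrow\quad a^2-b^2\le2ae.\tag{A.1}$$

### A.1 Sampling and an Alternation Inequality

The first lemma is a standard type of subspace-learning bound (Rudi et al., 2013). Its proof removes the dimension by the device of Hsu et al. (2012).

**Lemma A.1.** *Let $z_1,\dots,z_n$ be i.i.d. with $|z_i|\le1$, and let $C=\mathbb Ez_1z_1^\top$. Then $\lambda=\max\{v^\top Cv:|v|\le1,\ v\perp z_1,\dots,z_n\}$ satisfies $\mathbb E\lambda\le\ell_n$.*

*Proof.* For a fixed symmetric $H$ and independent bounded symmetric $X_i$, iterating Corollary 3.3 of Tropp (2012) gives
$$\mathbb E\operatorname{tr}\exp\Big(H+\sum_iX_i\Big)\le\operatorname{tr}\exp\Big(H+\sum_i\log\mathbb Ee^{X_i}\Big).$$
Put $\theta=1-e^{-1}$. Since $e^{-a}\le1-\theta a$ on $[0,1]$, we have $\log\mathbb Ee^{-z_iz_i^\top}\preceq\mathbb Ee^{-z_iz_i^\top}-I\preceq-\theta C$. Hence $Y=n\theta C-\sum_iz_iz_i^\top$ satisfies $\mathbb E\operatorname{tr}(e^Y-I)\le0$. With $\psi(a)=e^a-1-a\ge0$, this yields
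$$\mathbb E\operatorname{tr}\psi(Y)\le-\mathbb E\operatorname{tr}Y\le n/e .$$
If $\lambda>0$, then $Y$ has an eigenvalue at least $n\theta\lambda$. Thus $\psi(n\theta\lambda)\le\operatorname{tr}\psi(Y)$ in all cases. Because $\psi(a)\ge e^a/2-1$, we obtain $\mathbb Ee^{n\theta\lambda}\le n+2$. Jensen's inequality and $\theta>1/2$ finish the proof. □

When $\xi=0$, the next lemma gives the Chebyshev bound for conjugate gradients (Daniel, 1967). The usual polynomial argument does not apply here, because $V_j$ is generated by other tasks and is not a Krylov space of the target. We instead compare one sum of residuals with its alternating version.

**Lemma A.2.** *Let $I\preceq A\preceq KI$, and let $y_0,\dots,y_D$ satisfy $y_i^\top A^{-1}y_j=\eta_{\max(i,j)}$. Suppose there are mutually orthogonal vectors $\tilde y_j$ with $|y_j-\tilde y_j|\le\xi$. Then*
$$\eta_0-\eta_D\ge\kappa_D^{-2}\Big(\eta_0-\frac{4K}{K-1}\sqrt{\eta_0}\,\xi\Big).$$

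*Proof.* Write $\|y\|^2=y^\top A^{-1}y$, so that $\|y\|\le|y|\le\sqrt K\|y\|$. Set $y_{D+1}=0$ and $\eta_{D+1}=0$. Then $\eta_i-\eta_{i+1}=\|y_i-y_{i+1}\|^2\ge0$, and for any coefficients,
$$\Big\|\sum_{i=0}^Da_iy_i\Big\|^2=\sum_{i=0}^D(\eta_i-\eta_{i+1})(a_0+\dots+a_i)^2.\tag{A.2}$$
Note that $\cosh^2\omega=K\sinh^2\omega=K/(K-1)$. Put $\sigma=\sinh(2D\omega)$ and $\alpha_{-1}=\beta_{-1}=0$, and define
$$\alpha_i=\cosh\omega\,\sinh\{(2i+1)\omega\},\qquad\beta_i=\sinh\omega\,\cosh\{(2i+1)\omega\}\qquad(0\le i<D),$$
$$\alpha_D=\sigma\cosh^2\omega,\qquad\beta_D=\sigma\sinh^2\omega .$$
The addition formulas give $\alpha_i-\beta_i=\sinh(2i\omega)=\alpha_{i-1}+\beta_{i-1}$ for $0\le i\le D$. Hence
$$a_i:=\alpha_i-\alpha_{i-1}=\beta_i+\beta_{i-1}>0 .$$
The partial sums of $a_i$ are $\alpha_i$, and those of $(-1)^ia_i$ are $(-1)^i\beta_i$. Moreover, $\alpha_i^2-K\beta_i^2$ equals $-\cosh^2\omega$ for $i<D$ and $\sigma^2\cosh^2\omega$ for $i=D$. For $Y^\pm=\sum_i(\pm1)^ia_iy_i$, identity (A.2) therefore gives
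$$\|Y^+\|^2-K\|Y^-\|^2=\cosh^2\omega\,\{\sigma^2\eta_0-(1+\sigma^2)(\eta_0-\eta_D)\}.\tag{A.3}$$
The corresponding sums of the $\tilde y_i$ have equal length, and $\sum_ia_i=\alpha_D$. Thus
$$\|Y^+\|\le|Y^+|\le|Y^-|+2\alpha_D\xi\le\sqrt K\|Y^-\|+2\alpha_D\xi .$$
Also $\|Y^+\|\le\alpha_D\sqrt{\eta_0}$ by (A.2). By (A.1), the left side of (A.3) is at most $4\alpha_D^2\sqrt{\eta_0}\,\xi$. Divide by $(1+\sigma^2)\cosh^2\omega$ and use $\sigma^2/(1+\sigma^2)=\kappa_D^{-2}$. □

### A.2 The Three Laws

*Proof of Theorem 4.1.* Each $h$ is nondecreasing and convex with $h(0)=0$. Hence $h(c_tx)\le c_th(x)$, and it suffices to treat $c_t=1$. Rescaling a task changes no span or angle, so we also assume $I\preceq\Sigma_t\preceq KI$ and $\|\Delta_t\|_t=1$.

Let $Z=U+V_D$, $P=P_Z$ and $N_j=Z\cap V_j^\perp$. For $j\ge1$ we have $\dim N_j\le k+\sum_{i>j}n_i$. Dropping the target index, write
$$x_j=x_t(V_j),\quad \chi_j=\chi_t(V_j),\quad x_*=x_t(Z),\quad\chi_*=\chi_t(Z),\quad\bar\chi_j=1-\chi_j,\quad\bar\chi_*=1-\chi_* .$$
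The target's residual gradients $g_j=\Sigma(\Delta-x_j)$ satisfy $g_j\perp V_j$ and $|g_j|^2\le K\bar\chi_j$.

Put $\tau_j=|P_{N_{j+1}}g_j|/|g_j|$ for $0\le j<D$, with $0/0=0$, and put $\tau_\Delta=|P_{N_1}\Delta|$. Let $\tau\le1$ be $\tau_\Delta$ for the converged library, the largest $\tau_j$ for the gradient library, and the largest of all these numbers for the combined library.

Given the first $j$ generations, the normalized gradients stored by generation $j+1$ are independent copies of $g_j/|g_j|$. All of them are orthogonal to $N_{j+1}$. Sum over an orthonormal basis of $N_{j+1}$ and apply Lemma A.1 to obtain
$$\mathbb E\tau_j^2\le\ell_{n_{j+1}}\Big(k+\sum_{i>j+1}n_i\Big).$$
When converged updates are stored, the same argument bounds $\mathbb E\tau_\Delta^2$ by the first term of $\rho$. Thus $\mathbb E\tau\le\sqrt{2\rho}$. Since $\chi_*\ge\chi_t(U)$ and $8\sqrt2<12$, it remains to prove
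$$\chi_D\ge h(\chi_*)-C\tau,\qquad C=\frac{8K^2}{K-1}.\tag{A.4}$$
Let $u=(I-P)\Delta$.

*Sine law.* Here $D=1$. By Cauchy–Schwarz, $|u|^4=\{u^\top(\Delta-x_*)\}^2\le(u^\top\Sigma^{-1}u)\bar\chi_*$. The Kantorovich inequality states that $(u^\top\Sigma u)(u^\top\Sigma^{-1}u)\le\kappa_1^2|u|^4$. Hence $\|u\|_t\le\kappa_1\sqrt{\bar\chi_*}$, as in the classical comparison of ordinary and generalized least squares (Bloomfield and Watson, 1975). Since $\Delta-\Pi_1\Delta=u+P_{N_1}\Delta$,
$$\sqrt{\bar\chi_1}\le\kappa_1\sqrt{\bar\chi_*}+\sqrt K\tau .$$
By (A.1), $\bar\chi_1\le\kappa_1^2\bar\chi_*+2\sqrt K\tau$, which gives (A.4).

*Cosine law.* Let $A=P\Sigma|_Z$ and $y_j=Pg_j=A(x_*-x_j)$. The spaces are nested, so
$$y_i^\top A^{-1}y_j=\langle x_*-x_i,x_*-x_j\rangle_t=\chi_*-\chi_{\max(i,j)}.$$
Take $\tilde y_j=\Pi_{j+1}g_j\in V_{j+1}\cap V_j^\perp$ for $j<D$, and take $\tilde y_D=y_D\in N_D$. These vectors are mutually orthogonal, and $|y_j-\tilde y_j|\le\sqrt K\tau$. Lemma A.2 gives (A.4).

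*Tangent law.* If $u=0$, then $\bar\chi_D\le\|P_{N_1}\Delta\|_t^2\le K\tau$, and (A.4) holds. Otherwise $\bar\chi_j\ge\bar\chi_*>0$ for all $j$. Let $A$ be the compression of $\Sigma$ to $Z\oplus\mathbb Ru$, a space that contains $\Delta$. Order the indices as $0<1<\dots<D<*$ and put $d_j=(\Delta-x_j)/\bar\chi_j$. Then $\langle d_i,d_j\rangle_t=1/\bar\chi_{\min(i,j)}$. The vectors $y_j=A(d_j-d_*)$, $0\le j\le D$, consequently satisfy
$$y_i^\top A^{-1}y_j=\eta_{\max(i,j)},\qquad\eta_j=1/\bar\chi_*-1/\bar\chi_j .$$

We next show that they are nearly orthogonal. Since $P\Sigma d_*=0$, we have $Py_j=Pg_j/\bar\chi_j\in N_j$. For $j<D$, the component of $y_j$ in $N_{j+1}$ therefore has length at most $\tau\sqrt{K/\bar\chi_D}$. Also $\Delta^\top y_j=\langle d_0,d_j-d_*\rangle_t=0$. For $j\ge1$, the inclusion $N_j\subseteq N_1$ then gives
$$|u^\top y_j|=|\Delta^\top Py_j|\le\tau\sqrt{K/\bar\chi_D}.$$
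As $\bar\chi_*\le\|u\|_t^2\le K|u|^2$, the component of $y_j$ along $u$ has length at most $K\tau/\sqrt{\bar\chi_D\bar\chi_*}$.

Form $\tilde y_j$ by deleting the component in $N_{j+1}$ when $j<D$ and the component along $u$ when $j\ge1$. The results lie in the mutually orthogonal spaces
$$V_1\oplus\mathbb Ru,\qquad V_{j+1}\cap V_j^\perp\quad(1\le j<D),\qquad N_D .$$
Apply Lemma A.2 with $\xi=2K\tau/\sqrt{\bar\chi_D\bar\chi_*}$, noting that $\eta_0=\chi_*/\bar\chi_*$ and $\eta_0-\eta_D=\chi_D/\bar\chi_D$. Multiplying by $\kappa_D^2\bar\chi_D\bar\chi_*$ gives $\kappa_D^2\chi_D\bar\chi_*\ge\chi_*\bar\chi_D-C\tau$. Equivalently,
$$\chi_D(\chi_*+\kappa_D^2\bar\chi_*)\ge\chi_*-C\tau .$$
The factor in parentheses is at least one, which proves (A.4). □

### A.3 Extremal Populations

Every pair $(\Sigma,\Delta)$ is realized with $c_t=1$ by linear regression with $X\sim\mathcal N(0,\Sigma)$, $\mathbb E(Y\mid X)=X^\top\Delta$ and a zero base. We may therefore specify tasks by such pairs.

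Let $T$ be the transition matrix of the reflecting walk on $\{0,\dots,D\}$. Thus $T_{01}=T_{D,D-1}=1$, and $T_{i,i\pm1}=1/2$ for $0<i<D$. The symmetric tridiagonal matrix $B_{ij}=\sqrt{T_{ij}T_{ji}}$ is diagonally similar to $T$, so $\|B\|\le1$. Define
$$\Gamma=\tfrac{K+1}2I-\tfrac{K-1}2B=\tfrac{K-1}2\{\cosh(2\omega)I-B\},$$
and let $\Gamma_-$ be its principal submatrix on $\{0,\dots,D-1\}$. The spectrum of $\Gamma$ lies in $[1,K]$. This is a matrix form of the extremal problem for conjugate gradients (Greenbaum, 1979).

**Lemma A.3.** $(\Gamma_-^{-1})_{00}=\kappa_D^{-2}(\Gamma^{-1})_{00}$.

*Proof.* Diagonal similarity preserves both entries, so we may replace $B$ by $T$. The matrix $\cosh(2\omega)I-T$ maps the vector $(\cosh\{2(D-i)\omega\})_{i\le D}$ to $\sinh(2\omega)\sinh(2D\omega)$ times the zeroth basis vector. Its leading submatrix maps $(\sinh\{2(D-i)\omega\})_{i<D}$ to $\sinh(2\omega)\cosh(2D\omega)$ times that basis vector. The two inverse entries are thus proportional to $\coth(2D\omega)$ and $\tanh(2D\omega)$, with the same constant. □

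*Proof of Proposition 4.2.* Both populations are uniform on $N$ tasks. Take $N$ so large that the target differs from every source with probability at least $1-\varepsilon$, and work on this event.

For the converged library, let $e,e',f_1,\dots,f_N$ be orthonormal. Let $\Sigma_s$ act as $\frac12\begin{pmatrix}K+1&K-1\\K-1&K+1\end{pmatrix}$ on $\operatorname{span}(e,f_s)$ and as the identity elsewhere. Put $\Delta_s=ae'+bf_s$, with $\|\Delta_s\|_s=1$. The projection of $\Delta_s$ onto $\operatorname{span}(e,e')$ in the metric of task $s$ is the same atom for all $s$. Its residual energy is $2Kb^2/(K+1)$.

The library lies in the span of $e'$ and the $f_s$ with $s\ne t$, which is $\Sigma_t$-orthogonal to $f_t$. Its residual energy is therefore at least $(K+1)b^2/2$, which is $\kappa_1^2$ times larger. Varying $b$ covers all $x\ge1-\kappa_1^{-2}$. For smaller $x$, take $a=0$ and use a smaller value of $K$ in the construction.

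For the gradient library, let $e_0,\dots,e_D$ and $f_1,\dots,f_N$ be the coordinate bases of $\mathbb R^{D+1}\oplus\mathbb R^N$. Put $\Sigma_s=\Gamma\oplus I$ and $\Delta_s=a\Gamma^{-1}e_0+bf_s$, where $a^2(\Gamma^{-1})_{00}=x=1-b^2$. The atom $\Gamma^{-1}e_0$ has completeness $x$. Because $\Gamma$ is tridiagonal, induction in (3.1) places $V_j$ in the span of $e_0,\dots,e_{j-1}$ and the $f_s$ with $s\ne t$. Hence $\chi_t(V_D)\le a^2(\Gamma_-^{-1})_{00}=h_{\cos}(x)$. □

In the last example, a source allowed many queries could follow the whole chain by itself. To prevent this, we dilate $B$ to an involution (Halmos, 1950), so that repeated queries return to directions already known. Chains hidden by a random rotation are standard in oracle lower bounds (Woodworth et al., 2018).

We use the following conditioning property of Haar measure; see, for example, Rangan et al. (2019).

**(H)** *Suppose finitely many products $Qv$ or $Q^\top v$ of a Haar orthogonal matrix are revealed, with each $v$ determined by the earlier products. Conditionally on them, $Q$ is uniform among the orthogonal matrices consistent with those products.*

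*Proof of Theorem 4.3.* **Step 1: one task.** On $\mathbb R^{D+1}\oplus\mathbb R^{D+1}\oplus\mathbb R$, define
$$\Omega=\begin{pmatrix}B&(I-B^2)^{1/2}\\(I-B^2)^{1/2}&-B\end{pmatrix}\oplus1,\qquad\Sigma=\tfrac{K+1}2I-\tfrac{K-1}2\Omega .$$
Then $\Omega^2=I$, and $\Sigma$ has eigenvalues $1$ and $K$. Let $\Delta$ be the last basis vector, and let $f_0,\dots,f_D$ be the basis of the first summand. For $a,b>0$ with $a^2+b^2=1$, put
$$e_0=a\Delta+bf_0,\qquad e_i=f_i\quad(1\le i\le D),\qquad\mathcal E_j=\operatorname{span}(e_0,\dots,e_{j-1}).$$
A vector in $\mathcal E_{D+1}$ has the form $(a/b)c_0\Delta+\sum_ic_if_i$. Since $\Sigma\Delta=\Delta$, the squared cotangent of its $\Sigma$-angle with $\Delta$ is $(a/b)^2c_0^2/(c^\top\Gamma c)$. Maximizing over $c$ gives
$$\cot^2\Theta(\mathcal E_{D+1})=(a/b)^2(\Gamma^{-1})_{00},\qquad\cot^2\Theta(\mathcal E_D)=(a/b)^2(\Gamma_-^{-1})_{00}.$$
Choose $a/b$ so that $\chi(\mathcal E_{D+1})=x$. By Lemma A.3, $\chi(\mathcal E_D)=h_{\tan}(x)$. Because $B$ is tridiagonal,
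$$\mathbb R\Delta+\mathcal E_j+\Omega\mathcal E_j\ \text{ is $\Omega$-invariant and orthogonal to $e_i$ for all $i>j$.}\tag{A.5}$$

**Step 2: a random population.** Place $N$ isometric copies $\mathcal F_1,\dots,\mathcal F_N$ of this space in $\mathbb R^p$. Let them share $e_0,\dots,e_D$, and let their private parts $\mathcal F_s^\circ=\mathcal F_s\cap\mathcal E_{D+1}^\perp$ be mutually orthogonal. Extend the involution $\Omega_s$ of copy $s$ to $\mathcal F_s^\perp$ by $Q_s\operatorname{diag}(1,-1,1,\dots)Q_s^\top$, where the $Q_s$ are independent and Haar. Define $\Sigma_s$ from $\Omega_s$ as above. Finally, rotate all objects by an independent Haar matrix $O$, keeping the same notation.

The population is uniform on these $N$ tasks. The $\Sigma_s$-projection of $\Delta_s$ onto $\mathcal E_{D+1}$ is the same atom for all $s$, and it has completeness $x$. Choose $N$, independently of $p$, so that the sources and target are all distinct with probability at least $1-\varepsilon/2$. Fix distinct indices for them. We will show that every sequence of deterministic protocols satisfies
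$$\chi_t(V)\le h_{\tan}(x)+o_P(1)\qquad(p\to\infty).\tag{A.6}$$
Since $\chi_t\le1$, the bound then holds in expectation, uniformly over deterministic protocols and hence over randomized ones. Choosing a realization of the population that is no better than average for the protocol proves the theorem.

**Step 3: records.** Let $\mathcal F=\sum_s\mathcal F_s$. Two random subspaces are *nearly orthogonal* if the product of their projectors has norm $o_P(1)$.

A *record* is a list of vectors of bounded length. Each entry is one of the following: a function of the earlier entries; the image under $O$ of a fixed vector of the unrotated $\mathcal F$; or $\Omega_sz$ for an earlier entry $z$. A record with span $\mathcal Y$ is *anchored* at $\mathcal A\subseteq\mathcal F$ if $\mathcal A\subseteq\mathcal Y$ and $\mathcal Y\cap\mathcal A^\perp$ is nearly orthogonal to $\mathcal F$. Three rules apply.

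(a) *Appending vectors of $\mathcal F$ enlarges the anchor by their span.* If $\mathcal A'$ is the enlarged anchor, its complement in the new span is $(I-P_{\mathcal A'})(\mathcal Y\cap\mathcal A^\perp)$. This map moves the unit vectors of $\mathcal Y\cap\mathcal A^\perp$ by $o_P(1)$, uniformly.

(b) *Appending a function of the record preserves the anchor.* Let $\hat z$ be its normalized component orthogonal to $\mathcal Y$, if that component is nonzero. Condition on the unrotated tasks, the record and the images of its entries under $O^\top$. By (H), $O^\top\hat z$ is uniform on the unit sphere of $(O^\top\mathcal Y)^\perp$. The space $O^\top\mathcal F$ is fixed and has bounded dimension, so $|P_{\mathcal F}\hat z|=o_P(1)$.

(c) *Appending a unit vector nearly orthogonal to $\mathcal Y+\mathcal F$ preserves the anchor.* Its normalized component orthogonal to $\mathcal Y$ differs from it by $o_P(1)$.

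**Step 4: one link per generation.** We give the protocol some extra information, which it may ignore. We claim that the resulting record of the first $j$ generations is anchored at
$$\mathcal A_j=\mathcal E_j\oplus\bigoplus_{s\text{ in generations }1,\dots,j}\mathcal F_s^\circ .$$
This is clear for $j=0$. Assume it holds for some $j<D$, and process the sources of generation $j+1$ in turn. The *global* record contains everything revealed so far. The *local* record of source $s$ contains the first $j$ generations and the entries of $s$ itself.

First reveal $\Delta_s$ and $\Omega_se_i$ for $i<j$. Put $\mathcal L_s=\mathbb R\Delta_s+\mathcal E_j+\Omega_s\mathcal E_j$. By (a), both anchors grow by $\mathcal L_s$.

Both $\Sigma_s$ and $\Sigma_s^{-1}$ are affine functions of $\Omega_s$, so every query amounts to a query of $\Omega_s$. The source already knows $\Omega_s$ on the invariant space $\mathcal H$ spanned by $\mathcal L_s$ and its earlier queries and answers. We may therefore assume that its next query $z$ is a unit vector orthogonal to $\mathcal H$. By (b), appending $z$ preserves both anchors. We show that appending the answer does too.

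The local anchor is $\mathcal A_j+\mathcal L_s$, and $P_{\mathcal F_s}$ maps it into $\mathcal L_s$. Thus any vector $v$ in the anchor with $v\perp\mathcal L_s$ has $|P_{\mathcal F_s}v|^2=v^\top P_{\mathcal F_s}v=0$. It follows that the part of the local span orthogonal to $\mathcal L_s$ is nearly orthogonal to $\mathcal F_s$. This part contains both $z$ and $\mathcal H\cap\mathcal L_s^\perp$. Hence the invariant space
$$\mathcal H'=\mathcal F_s+\mathcal H=\mathcal F_s+(\mathcal H\cap\mathcal L_s^\perp)$$
is a sum of two nearly orthogonal spaces, each nearly orthogonal to $z$. The normalized component $z'$ of $z$ orthogonal to $\mathcal H'$ therefore satisfies $|z-z'|=o_P(1)$.

Now condition on $O$, the other tasks, and the products of $Q_s$ and $Q_s^\top$ used to answer the earlier queries. These determine $z'$, $\mathcal F$ and the span $\mathcal Y$ of the global record. By (H),
$$\Omega_sz'=cz'+\sqrt{1-c^2}\,\zeta,$$
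where $\zeta$ is uniform on the unit sphere of $(\mathcal H'+\mathbb Rz')^\perp$. The scalar $c$ is the quadratic form, at a uniform unit vector, of a symmetric involution with dimension $p-O(1)$ and trace $O(1)$. Thus $\mathbb Ec^2=O(1/p)$. Since $\mathcal Y+\mathcal F$ has bounded dimension, the unit vector $\Omega_sz$ is nearly orthogonal to it. Rule (c) applies to both records.

After the last source of the generation, reveal $e_j$ and bases of the new spaces $\mathcal F_s^\circ$. By (A.5), $\mathcal L_s\subseteq\mathcal E_{j+1}\oplus\mathcal F_s^\circ$. Rule (a) then gives the anchor $\mathcal A_{j+1}$, which proves the claim.

**Step 5: the target.** By (b), appending the curator's atoms preserves the anchor $\mathcal A_D$. The target is not a source, so $P_{\mathcal F_t}\mathcal A_D=\mathcal E_D$. Uniformly over $v\in V$, the vector $P_{\mathcal F_t}v$ is therefore within $o_P(1)|v|$ of $\mathcal E_D$. The space $\mathcal F_t$ is $\Sigma_t$-invariant and contains $\Delta_t$. Hence $\|P_{\mathcal F_t}v\|_t\le\|v\|_t$ and
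$$|\langle v,\Delta_t\rangle_t|=|\langle P_{\mathcal F_t}v,\Delta_t\rangle_t|\le\big\{\sqrt{h_{\tan}(x)}+o_P(1)\big\}\|v\|_t .$$
Since $\|\Delta_t\|_t=1$, this is (A.6). □

*Proof of Corollary 4.4.* The concave function $x-h_{\tan}(x)$ is stationary at $x=\kappa_D/(1+\kappa_D)$. Its value there is $(\kappa_D-1)/(\kappa_D+1)=e^{-4D\omega}$. This equals $\Xi$, because $e^{-2\omega}=(\sqrt K-1)/(\sqrt K+1)$. Apply Theorem 4.1 with sufficiently small $\rho$, and apply Theorem 4.3 at this value of $x$. □

### A.4 Equal Generations and Convex Risks

The proof adapts the potential of Karimi and Vavasis (2017) and the weights of Nesterov (1983). The new difficulty is that the target's own gradient is never added to the span.

*Proof of Theorem 4.5.* Fix the target, and let $w\in U$ attain the comparator's minimum. Write $x_j=x_t(V_j)$ and $g_j=g_j(t)$, and put
$$\delta_j=\mathcal T_t(x_j)-\mathcal T_t(w),\qquad\nu_j=|(I-\Pi_j)w|^2 .$$
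Both sequences are nonincreasing. Let $\zeta_j$ be the length of the projection of $g_j$ onto $(I-\Pi_{j+1})U$. This space has dimension at most $k$ and is orthogonal to $V_{j+1}$. Smoothness gives $|g_j|^2\le2L\{\mathcal T_t(x_j)-\min\mathcal T_t\}\le2L$. Lemma A.1, applied conditionally on the first $j$ generations, therefore yields $\mathbb E\zeta_j^2\le2Lk\ell_n$.

Let $\mu\ge0$ be the strong convexity constant. Since $g_j\perp V_j$ and $|w-x_j|^2\ge\nu_j$, we have $\delta_j+\mu\nu_j/2\le g_j^\top w$. The point $x_j+\Pi_{j+1}g_j/L$ belongs to $V_{j+1}$, so smoothness gives $|\Pi_{j+1}g_j|^2\le2L(\delta_j-\delta_{j+1})$. Writing $g_j^\top w=g_j^\top(\Pi_{j+1}-\Pi_j)w+g_j^\top(I-\Pi_{j+1})w$, we obtain
$$\delta_j+\frac\mu2\nu_j\le\sqrt{2L(\delta_j-\delta_{j+1})(\nu_j-\nu_{j+1})}+\zeta_j\sqrt{\nu_j}.\tag{A.7}$$

For the first bound, take $\mu=0$. Let $a_{-1}=0$, and let $a_j\ge1$ solve $a_j^2-a_j=a_{j-1}^2$. Then $\sum_{j<D}a_j=a_{D-1}^2\ge(D+1)^2/4$. Multiply (A.7) by $a_j$ and apply the arithmetic–geometric mean inequality to get
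$$a_j^2\delta_{j+1}-a_{j-1}^2\delta_j\le\frac L2(\nu_j-\nu_{j+1})+a_j\zeta_jR .$$
Summing shows that $\delta_D$ is at most $2LR^2/(D+1)^2$ plus $R$ times a weighted average of the $\zeta_j$. Take positive parts and expectations.

For the second bound, take $\mu=L/K$ and $\Psi_j=\delta_j+\mu\nu_j/4$. In (A.7), use $\zeta_j\sqrt{\nu_j}\le\mu\nu_j/4+\zeta_j^2/\mu$, and bound the first square root by $\sqrt{2K}(\Psi_j-\Psi_{j+1})$. With $\theta=(2K)^{-1/2}$, this gives
$$\Psi_{j+1}\le(1-\theta)\Psi_j+\theta\zeta_j^2/\mu .$$
Because $w$ minimizes $\mathcal T_t$ on $U$, we have $\mu|w|^2/2\le\delta_0\le1$, so $\Psi_0\le3/2$. Therefore
$$[\delta_D]_+\le\frac32(1-\theta)^D+\frac\theta\mu\sum_{j<D}(1-\theta)^{D-1-j}\zeta_j^2 ,$$
and the last term has expectation at most $2Kk\ell_n$.

Finally, under Assumption 1, normalize the tasks as in Appendix A.2 and take $\mathcal T_t(u)=\|u-\Delta_t\|_t^2$. Then $L=2K$, $\mu=2$ and $\chi_t(U)-\chi_t(V_D)=c_t\delta_D$. □
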